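# ON TERMINATION OF THE PROXIMAL POINT ALGORITHM WITH NONSUMMABLE PARAMETERS IN BANACH SPACES

Claude

*Autonomous unpublished manuscript*

ABSTRACT. We study which parameters $\{r_n\}$ force the proximal point algorithm to terminate for a maximal monotone operator with weakly sharp zeros in a smooth, strictly convex and reflexive space. The necessary condition $\sum r_n=\infty$ is sufficient whenever the space is finite dimensional. In infinite dimensions it is sufficient if the duality mapping is Dini continuous, and no weaker condition on its modulus of continuity will do. For the class of all uniformly convex and uniformly smooth spaces, the exact condition is $\limsup r_n>0$. The finite dimensional theorem rests on a new inequality for curves. This inequality also shows that metric proximal sequences of a convex function with a minimizer on $\mathbb R^d$ have finite length, even if the norm changes at every step within a uniformly equivalent family.

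## 1. INTRODUCTION

Let $E$ be a smooth, strictly convex and reflexive real Banach space with duality mapping $J$. Let $T:E\to2^{E^*}$ be maximal monotone, and suppose that the inclusion

$$0\in T(u)\tag{1.1}$$

has a nonempty solution set $S$. Given $x_1\in E$ and positive parameters $r_n$, the proximal point algorithm is

$$x_{n+1}=(J+r_nT)^{-1}J(x_n)\quad(n=1,2,\dots).\tag{1.2}$$

We ask for which parameters it reaches $S$ exactly. We call the zeros of $T$ *weakly sharp* if there is $\alpha>0$ such that

$$B^*(0,\alpha)\cap N_S(z)\subset T(z)\quad\text{for all }z\in S,\tag{1.3}$$

where $B^*(0,\alpha)$ is the closed dual ball and $N_S(z)$ is the normal cone.

Rockafellar [17] proved finite termination in Hilbert spaces when $0\in\operatorname{int}T(u)$ for some $u$, and Kassay [12] treated this case in Banach spaces. Ferris [9] allowed nonunique solutions for convex functions on $\mathbb R^d$ with weak sharp minima; see also [5]. Matsushita and Xu [14] carried Ferris' condition over to paramonotone operators. They proved that (1.2) terminates if $E$ is uniformly convex and uniformly smooth and $\liminf r_n>0$. They also proved that a single step suffices if its parameter is large enough. In each of these works the hypothesis on $T$ implies (1.3). Variational inequalities, inexact steps and Hadamard manifolds are treated in [15], [20] and [3], respectively.

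For sharp convex functions in Euclidean space, the two conclusions of [14] are instances of one fact: the algorithm has terminated once $r_1+\dots+r_n$ is large enough (cf. [4, Section 5.1]). The argument of [14] does not give this, since it divides $J(x_n)-J(x_{n+1})$ by $r_n$. There is also a geometric obstacle. The decrease of the usual Lyapunov function is controlled by $\|x_n-z\|$, and this can be far smaller than the distance $\|J(x_n)-J(z)\|$ that the dual iterate still has to cover.

Our aim is to find the exact conditions on $\{r_n\}$. Under (1.3) we prove the following.

1. If $\dim E<\infty$, then $\sum r_n=\infty$ implies termination, with no further condition on the norm (Theorem 4.1).
2. The same holds in infinite dimensions if $J$ is Dini continuous on the unit ball, as it is in $L^p$ for $1<p<\infty$ (Theorem 4.3).
3. Termination can fail for any prescribed concave modulus that violates the Dini condition. It can also fail for any prescribed sequence $r_n\to0$. The examples are sharp convex functions on uniformly convex and uniformly smooth renormings of $l^2$ (Theorem 4.4).

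The first result is the main one. Finite dimensional norms can have arbitrarily poor moduli, so by the third result it cannot follow from estimates on moduli alone. We derive it from an inequality for curves in $\mathbb R^d$ (Proposition 3.3). The inequality implies that a bounded curve has finite length if it crosses nested convex sets at an angle bounded away from zero.

For orthogonal crossing, finite length is due to Manselli and Pucci [13]. It was extended to self-contracted curves in Euclidean spaces in [7] and in finite dimensional normed spaces in [18]; relaxed cone conditions are studied in [1, 8]. Our curves need not be self-contracted for any norm. Our last step, which counts directions, is in the spirit of those papers. The new step is an induction on the dimension, which shows that the remaining part of such a curve lies in a uniformly pointed cone.

The inequality has consequences without any sharpness assumption. For a convex function with a minimizer on $\mathbb R^d$, the metric proximal point algorithm has finite length for any sequence of uniformly equivalent norms (Theorem 5.2). The variable metric theorems in [6, 16] apply in greater generality in other respects, but they use inner product norms and a summability condition on the change of metric.

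## 2. BASIC DEFINITIONS AND PRELIMINARIES

Unless stated otherwise, $E$, $T$ and $S$ are as in Section 1. We refer to [2, 19] for the standard facts in this section. The duality mapping $J$ is the derivative of $\frac12\|\cdot\|^2$. It is a homogeneous bijection of $E$ onto $E^*$, and $\|J(x)\|=\|x\|$. Put

$$\omega_E(t)=\sup\{\|J(x)-J(y)\|:\|x\|\le1,\ \|y\|\le1,\ \|x-y\|\le t\}.$$

The space $E$ is uniformly smooth if and only if $\omega_E(t)\to0$ as $t\to0$. It is uniformly convex if and only if $E^*$ is uniformly smooth. We call $J$ *Dini continuous* if

$$\int_0^1\frac{\omega_E(t)}t\,dt<\infty,\quad\text{or equivalently}\quad\sum_{k=0}^\infty\omega_E(2^{-k})<\infty.\tag{2.1}$$

In $L^p$ with $1<p<\infty$, the mapping $J$ is Hölder continuous on the unit ball [21], so (2.1) holds. A *concave modulus* is a continuous, concave, nondecreasing function $\omega:[0,\infty)\to[0,\infty)$ that vanishes exactly at $0$. For such a function, $\omega(t)/t$ is nonincreasing.

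The function $\phi(x,y)=\|x\|^2-2\langle x,J(y)\rangle+\|y\|^2$ lies between $(\|x\|-\|y\|)^2$ and $(\|x\|+\|y\|)^2$, and it vanishes only for $x=y$. It satisfies

$$\phi(z,x)=\phi(z,y)+\phi(y,x)+2\langle y-z,J(x)-J(y)\rangle.\tag{2.2}$$

Taking $z=x$ gives

$$\phi(x,y)+\phi(y,x)=2\langle x-y,J(x)-J(y)\rangle.\tag{2.3}$$

The set $S$ is closed and convex. Its normal cone at $z\in S$ is $N_S(z)=\{z^*:\langle w-z,z^*\rangle\le0\text{ for all }w\in S\}$. Let $P_S(x)$ and $\Pi_S(x)$ be the unique minimizers over $S$ of $\|\cdot-x\|$ and $\phi(\cdot,x)$, respectively. Then

$$J(x-P_S(x))\in N_S(P_S(x)),\qquad J(x)-J(\Pi_S(x))\in N_S(\Pi_S(x)).\tag{2.4}$$

A monotone operator $T$ is *paramonotone* if the relations $x^*\in T(x)$, $y^*\in T(y)$ and $\langle x-y,x^*-y^*\rangle=0$ together imply $x^*\in T(y)$ and $y^*\in T(x)$.

For a sequence generated by (1.2), we write

$$y_n=\frac{J(x_n)-J(x_{n+1})}{r_n}\in T(x_{n+1}),\qquad R=\|x_1\|+2\|P_S(0)\|.$$

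If $R=0$, then $x_1\in S$, so we may assume $R>0$. By (2.2),

$$\phi(z,x_n)=\phi(z,x_{n+1})+\phi(x_{n+1},x_n)+2r_n\langle x_{n+1}-z,y_n\rangle\quad(z\in E).\tag{2.5}$$

The first two parts of the next proposition are standard; see [11].

**Proposition 2.1.** *Let $\{x_n\}$ be generated by (1.2), and let $z\in S$.*

(i) *The sequence $\phi(z,x_n)$ is nonincreasing, and $\sum\phi(x_{n+1},x_n)<\infty$. If $x_n\in S$, then $x_m=x_n$ for all $m\ge n$.*

(ii) *$\phi(P_S(0),x_n)\le R^2$ and $\|x_n\|\le R$ for all $n$.*

(iii) *$\langle x_n-z,J(x_m)-J(x_n)\rangle\le0$ for all $m\ge n$.*

*Proof.* For $z\in S$, the last term of (2.5) is nonnegative by monotonicity. This gives (i). With $u=P_S(0)$ we obtain $(\|x_n\|-\|u\|)^2\le\phi(u,x_n)\le(\|u\|+\|x_1\|)^2$, which gives (ii). Finally, (2.2) and (i) yield

$$2\langle x_n-z,J(x_m)-J(x_n)\rangle=\phi(z,x_m)-\phi(z,x_n)-\phi(x_n,x_m)\le0.\qquad\square$$

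We write $x\cdot y$ and $|x|$ for an inner product and its norm. By John's theorem, every $d$-dimensional normed space has an inner product such that

$$|x|\le\|x\|\le\sqrt d\,|x|.\tag{2.6}$$

We also need a form of F. Riesz's rising sun lemma. Let $G$ be a Lipschitz function on $[a,b]$, and put $F(G)=\{t:G(s)\ge G(t)\text{ for all }s\in[t,b]\}$. Then $G'\ge0$ almost everywhere on the closed set $F(G)$, and

$$\int_{F(G)}G'(t)\,dt=G(b)-\min G.\tag{2.7}$$

Indeed, $t\mapsto\min_{[t,b]}G$ is Lipschitz and nondecreasing. It equals $G$ on $F(G)$ and is locally constant elsewhere.

## 3. LEMMAS

We first relate (1.3) to the condition of Matsushita and Xu, which is

$$B^*(0,\alpha)\cap\bigcup_{z\in S}N_S(z)\subset\bigcup_{z\in S}T(z).\tag{3.1}$$

The following argument is theirs [14, Lemmas 3.3 and 3.5].

**Lemma 3.1.** *If $T$ is paramonotone, then (3.1) implies (1.3). If (1.3) holds and $x^*\in T(x)$, then*

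$$\|z^*\|\,\langle x-z,x^*\rangle\ge\alpha\langle x-z,z^*\rangle\quad(z\in S,\ z^*\in N_S(z)),\tag{3.2}$$

$$\langle x-P_S(x),x^*\rangle\ge\alpha\|x-P_S(x)\|.\tag{3.3}$$

*In particular, $\|x^*\|\ge\alpha$ if $x\notin S$.*

*Proof.* Let $z\in S$ and $z^*\in B^*(0,\alpha)\cap N_S(z)$. By (3.1), $z^*\in T(w)$ for some $w\in S$. The number $\langle w-z,z^*\rangle$ is nonnegative by monotonicity and nonpositive by normality. Paramonotonicity now gives $z^*\in T(z)$.

Under (1.3), every nonzero $z^*\in N_S(z)$ satisfies $\alpha z^*/\|z^*\|\in T(z)$, so monotonicity gives (3.2). For (3.3), take $z=P_S(x)$ and $z^*=J(x-z)$. $\square$

From now on we use only (1.3), and paramonotonicity is not assumed.

**Lemma 3.2.** *Let $0<t\le Q$, $\|z\|\le2Q$ and $x\in E$. Then*

$$\|J(x)-J(z)\|\le\frac{\phi(z,x)}{2t}+3Q\,\omega_E(t/Q).$$

*Proof.* Let $\|v\|=t$. By (2.2),

$$0\le\phi(z+v,x)=\phi(z+v,z)+\phi(z,x)-2\langle v,J(x)-J(z)\rangle.$$

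By (2.3) and homogeneity, $\phi(z+v,z)\le2t\cdot3Q\,\omega_E(t/Q)$. Now take the supremum over $v$. $\square$

We turn to curves. Let $\delta\ge0$. A pair $(p,\nu)$ is called *$\delta$-supported* on $[a,b]$ if $p:[a,b]\to\mathbb R^d$ is $1$-Lipschitz, $\nu:[a,b]\to\mathbb R^d$ is measurable with $|\nu|\le1$, and

$$\nu(t)\cdot(p(s)-p(t))\le\delta(s-t)\quad(a\le t\le s\le b).\tag{3.4}$$

For $\delta=0$ and $\nu(t)\ne0$, this says that after time $t$ the curve stays in the half-space through $p(t)$ with outer normal $\nu(t)$. The *advance* of the pair over $[s,t]$ is

$$A(s,t)=-\int_s^t\nu\cdot p'.$$

Clearly $A(s,t)\le t-s$. For $\lambda>0$, the rescaled pair $(p(\lambda\,\cdot)/\lambda,\ \nu(\lambda\,\cdot))$ is again $\delta$-supported, and its advance is divided by $\lambda$.

**Proposition 3.3.** *For each integer $d\ge0$ and each $\eta\in(0,1]$ there is $C(d,\eta)\ge1$ such that, for all $\delta\ge0$, every $\delta$-supported pair in $\mathbb R^d$ satisfies*

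$$A(a,b)\le\eta(b-a)+C(d,\eta)\big(\operatorname{diam}p([a,b])+\delta(b-a)\big).\tag{3.5}$$

The applications use only $\delta=0$, but the induction needs positive $\delta$. The case $d=0$ is trivial. The inductive step uses two lemmas. The first says that a curve which advances at a fixed rate must eventually cut off its own starting point.

**Lemma 3.4.** *Suppose that Proposition 3.3 holds in dimension $k$, and let $\eta\in(0,1]$. There is $\gamma=\gamma(k,\eta)\in(0,1)$ with the following property. If $(p,\nu)$ is a $\gamma$-supported pair in $\mathbb R^k$ on $[0,1]$, with $p(0)=0$ and $A(0,t)\ge\eta t$ for all $t$, then $\nu(t)\cdot p(t)<-\gamma$ for some $t$.*

*Proof.* Put $C=C(k,\eta/8)$ and $\theta=\eta/(52C)$. Fix an integer $m>8C/\eta$, and set

$$u_j=\theta^{m-j}\quad(0\le j\le m),\qquad\gamma=u_0=\theta^m.$$

Suppose that $\nu(t)\cdot p(t)\ge-\gamma$ for all $t$. We shall enlarge $m$ successive pieces of the curve to unit size and join them into a pair that violates (3.5).

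For $1\le j\le m$, let $\Gamma_j$ be the pair

$$\tau\mapsto\big(p(u_j\tau)/u_j,\ \nu(u_j\tau)\big),\qquad\theta\le\tau\le1.$$

It is $\gamma$-supported, and its curve lies in the closed unit ball. Its advance is

$$\frac{A(0,u_j)-A(0,u_{j-1})}{u_j}\ge\eta-\theta.$$

Let $1\le i<j\le m$, $t\in[u_{i-1},u_i]$ and $s\in[u_{j-1},u_j]$. By (3.4),

$$\nu(t)\cdot p(s)\le|p(t)|+\gamma s\le u_i+\gamma u_j\le2\theta u_j.$$

Also $\nu(t)\cdot p(t)\ge-u_0\ge-\theta u_i$. Therefore

$$\nu(t)\cdot\Big(\frac{p(s)}{u_j}-\frac{p(t)}{u_i}\Big)\le3\theta.\tag{3.6}$$

Now run through $\Gamma_1,\dots,\Gamma_m$ in this order. After each $\Gamma_i$ with $i<m$, rest at its end point for one unit of time. Then move along a segment to the initial point of $\Gamma_{i+1}$ in two units of time. Use the vector $\nu=0$ during the rests and on the segments. The resulting curve is $1$-Lipschitz, has diameter at most $2$, and has duration at most $4m$.

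The new pair is $3\theta$-supported. It is enough to check (3.4) when the earlier time belongs to some $\Gamma_i$. If the later time belongs to $\Gamma_i$ or to the rest that follows it, the inequality holds with constant $\gamma$. Otherwise at least one unit of time has elapsed, and the later position is a convex combination of the end point of $\Gamma_i$ and points of later pieces. The left side of (3.4) is then at most $\max\{\gamma,3\theta\}=3\theta$ by (3.6).

Applying (3.5) with $\eta/8$, we obtain

$$m(\eta-\theta)\le\frac{m\eta}2+C(2+12m\theta).$$

Hence $m\eta/2\le2C+13Cm\theta=2C+m\eta/4$. This contradicts the choice of $m$. $\square$

The second lemma concerns the chords issuing from a point where the advance is steady. It says that those which are long compared with the error in (3.4) lie in a uniformly pointed cone.

**Lemma 3.5.** *Let $d\ge1$, suppose that Proposition 3.3 holds in dimension $d-1$, and let $\eta\in(0,1]$. There is $\rho=\rho(d,\eta)\in(0,1)$ with the following property. Let $\delta\ge0$, and let $(p,\nu)$ be a $\delta$-supported pair in $\mathbb R^d$ on $[0,b]$, with $p(0)=0$ and $A(0,t)\ge\eta t$ for all $t$. Then every point in the convex hull of*

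$$\Omega=\Big\{\frac{p(s)}{|p(s)|}:0<s\le b,\ \rho|p(s)|>\delta s\Big\}$$

*has norm at least $\rho$.*

*Proof.* Let $\gamma=\gamma(d-1,\eta/2)$. Choose $\beta>0$ such that

$$(3d+4)\sqrt\beta\le\min\{\gamma,\eta/2\},\tag{3.7}$$

and put $\rho=\beta^{d+3}$. Note that $\beta<1/(d+2)$.

Suppose that the assertion fails. By Carathéodory's theorem, there are $v_0,\dots,v_d\in\Omega$ and convex weights $\lambda_0,\dots,\lambda_d$ with $|\sum\lambda_iv_i|<\rho$. Write $v_i=p(s_i)/R_i$, where $R_i=|p(s_i)|\le s_i$ and $\delta s_i<\rho R_i$. In particular, $\delta<\rho$. We may assume that $\lambda_0\ge1/(d+1)$.

Among the $d+2$ intervals $(\beta^{j+1},\beta^j]$ with $1\le j\le d+2$, at least one contains no weight. Fix such a $j$, and let $I=\{i:\lambda_i>\beta^j\}$. Then $0\in I$, and

$$\Big|\sum_{i\in I}\lambda_iv_i\Big|\le\rho+d\beta^{j+1}\le(d+1)\beta^{j+1}.\tag{3.8}$$

Rescale so that $\min_{i\in I}R_i=1$. Then $s_i\ge1$ for every $i\in I$. For $t\in[0,1]$, put $g(t)=\nu(t)\cdot p(t)$. By (3.4),

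$$\nu(t)\cdot v_i\le\frac{g(t)}{R_i}+\rho\le t+\rho\quad(i\in I).\tag{3.9}$$

Multiply the first inequality by $\lambda_i$, sum over $I$, and use (3.8). This gives

$$g(t)\sum_{i\in I}\frac{\lambda_i}{R_i}\ge-(d+2)\beta^{j+1}.$$

The sum on the left exceeds $\beta^j$, so

$$g(t)\ge-(d+2)\beta.\tag{3.10}$$

Next, (3.8) and (3.9) give

$$\lambda_0\,\nu(t)\cdot v_0\ge-(d+1)\beta^{j+1}-(t+\rho)\ge-(t+\beta).$$

Combining this with (3.9) for $i=0$, we find that

$$|\nu(t)\cdot v_0|\le\varepsilon:=2(d+1)\sqrt\beta\quad(0\le t\le\sqrt\beta).\tag{3.11}$$

Let a bar denote orthogonal projection onto $v_0^\perp$. By (3.11), $|\bar\nu(t)\cdot\bar w-\nu(t)\cdot w|\le\varepsilon|w|$ for every vector $w$ and every $t\le\sqrt\beta$. Thus the pair $(\bar p,\bar\nu)$ on $[0,\sqrt\beta]$ is $(\rho+\varepsilon)$-supported, and its advance over $[0,t]$ is at least $(\eta-\varepsilon)t$. By (3.10), it also satisfies

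$$\bar\nu(t)\cdot\bar p(t)\ge-(d+2)\beta-\varepsilon\sqrt\beta=-(3d+4)\beta.$$

Rescale this pair to $[0,1]$. By (3.7), the result is $\gamma$-supported, has advance at least $\eta t/2$ over $[0,t]$, and satisfies $\bar\nu\cdot\bar p\ge-\gamma$ everywhere. This contradicts Lemma 3.4 in the $(d-1)$-dimensional space $v_0^\perp$. $\square$

*Proof of Proposition 3.3.* Assume the proposition in dimension $d-1$, and take $\rho$ from Lemma 3.5. Put $G(t)=A(a,t)-\eta(t-a)$ and $F=F(G)$, and write $\operatorname{mes}$ for Lebesgue measure. Since $G(a)=0$ and $G'\le1$, formula (2.7) gives

$$A(a,b)\le\eta(b-a)+\operatorname{mes}F.\tag{3.12}$$

Moreover, $|p'|\ge-\nu\cdot p'\ge\eta$ almost everywhere on $F$.

Fix a finite $\rho/2$-net $\mathcal N$ of the unit sphere, and let $t\in F$ with $t<b$. After a translation, Lemma 3.5 applies to the pair on $[t,b]$. By separation, there is a unit vector whose inner product with each $v\in\Omega$ is at most $-\rho$. (If $\Omega$ is empty, any unit vector will do.) Hence some $\xi\in\mathcal N$ satisfies $\xi\cdot v\le-\rho/2$ on $\Omega$. A chord not represented in $\Omega$ has length at most $\delta(s-t)/\rho$. In both cases,

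$$\xi\cdot(p(s)-p(t))+\frac\rho2|p(s)-p(t)|\le\frac{2\delta}\rho(s-t)\quad(t\le s\le b).\tag{3.13}$$

Let $F_\xi$ be the closed set of all $t\in F$ that satisfy (3.13). We have shown that these sets cover $F$. Put $G_\xi(t)=2\delta t/\rho-\xi\cdot p(t)$. Then $F_\xi\subset F(G_\xi)$, and $G_\xi'\ge\rho|p'|/2\ge\rho\eta/2$ almost everywhere on $F_\xi$. By (2.7),

$$\frac{\rho\eta}2\operatorname{mes}F_\xi\le G_\xi(b)-\min G_\xi\le\operatorname{diam}p([a,b])+\frac{2\delta}\rho(b-a).$$

Summing over $\xi$ and using (3.12), we obtain (3.5) with $C(d,\eta)=4\operatorname{card}(\mathcal N)/(\rho^2\eta)$. $\square$

The constants $C(d,\eta)$ and $\gamma(d,\eta)$ are now defined in every dimension. They can be computed from the proof, but they deteriorate very quickly with $d$, and we make no claim that they are near optimal.

**Corollary 3.6.** *Let $(p,\nu)$ be a $0$-supported pair in $\mathbb R^d$ on $[0,\ell]$, with $-\nu\cdot p'\ge\eta$ almost everywhere for some $\eta\in(0,1]$. If $\nu(t)\cdot(z-p(t))\le0$ for all $t$, then*

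$$\ell\le\frac{|p(0)-z|}{\gamma(d,\eta)}.$$

*In particular, this holds for $z=p(\ell)$.*

*Proof.* We have $\nu(t)\cdot(p(t)-p(0))\ge-|p(0)-z|$ for all $t$. Rescale to $[0,1]$ and apply Lemma 3.4. $\square$

*Remark 3.7.* For $c>0$, the spiral $t\mapsto e^{(-c+i)t}$, parametrized by arc length and equipped with $\nu=p/|p|$, satisfies these hypotheses. If $e^{\pi c}<2$, its point at time $2\pi$ is closer to its point at time $0$ than to its point at time $\pi$. This holds in every norm, because the three points are collinear. So the spiral is not self-contracted for any norm, and Corollary 3.6 covers curves that [7, 18] do not.

We shall use these results for polygons.

**Lemma 3.8.** *Let $p_1,\dots,p_{N+1}$ and $\nu_1,\dots,\nu_N$ be vectors in $\mathbb R^d$ such that $|\nu_n|\le1$ and*

$$\nu_n\cdot(p_n-p_{n+1})\ge0,\qquad\nu_n\cdot(p_m-p_{n+1})\le0\quad(n<m\le N+1).$$

*Put $\ell=\sum_{n=1}^N|p_n-p_{n+1}|$, and let $\eta\in(0,1]$.*

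(i) *We have $\sum_{n=1}^N\nu_n\cdot(p_n-p_{n+1})\le\eta\ell+C(d,\eta)\max_{m,n}|p_m-p_n|$.*

(ii) *If $\nu_n\cdot(p_n-p_{n+1})\ge\eta|p_n-p_{n+1}|$ and $\nu_n\cdot(z-p_{n+1})\le0$ for all $n$, then $\ell\le|p_1-z|/\gamma(d,\eta)$.*

*Proof.* Parametrize the polygon $p_1\dots p_{N+1}$ by arc length. Let $\nu=\nu_n$ on the half-open time interval of the $n$th edge, and let $\nu=0$ at the final time. If $p(t)$ is on the $n$th edge, then $\nu_n\cdot(p_{n+1}-p(t))\le0$. Every later point is a convex combination of $p(t)$ and $p_{n+1},\dots,p_{N+1}$. So the pair is $0$-supported, and Proposition 3.3 and Corollary 3.6 apply. $\square$

The last lemma provides the norms for the examples. Let $H=l^2$, with orthonormal basis $e_0,e_1,\dots$, and identify $H^*$ with $H$.

**Lemma 3.9.** *Let $\omega$ be a strictly increasing concave modulus with $\omega(t)\ge t$. Let $\Lambda$ be a bounded, self-adjoint, positive semidefinite operator on $H$ with $\Lambda e_0=0$. There is an equivalent norm on $H$ such that $E=(H,\|\cdot\|)$ is uniformly convex and uniformly smooth, $\omega_E\le K\omega$ for some constant $K$, and the following holds. If $p\perp e_0$ and $0<|p|\le1$, then*

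$$J^{-1}(e_0+p)=(1+\sigma)e_0+\mu p+\Lambda p,\tag{3.14}$$

*where $|\sigma|\le\omega^{-1}(|p|)$ and $0\le\mu|p|\le2\omega^{-1}(|p|)$.*

*Proof.* Put $\Phi(s)=\int_0^s\omega$, and define $W(te_0+\xi)=t^2/2+\Phi(|\xi|)$ for $\xi\perp e_0$. Let $M$ be the equivalent norm with unit ball $\{W\le1/2\}$. It is smooth and strictly convex. We have

$$\nabla W(te_0+\xi)=te_0+\omega(|\xi|)\,\xi/|\xi|,$$

where the last term is $0$ for $\xi=0$. If $|\xi'|\le|\xi|$, the concavity of $\omega$ gives

$$\Big|\omega(|\xi|)\frac\xi{|\xi|}-\omega(|\xi'|)\frac{\xi'}{|\xi'|}\Big|\le\omega(|\xi-\xi'|)+2\omega(|\xi|)\frac{|\xi-\xi'|}{|\xi|}\le5\omega(|\xi-\xi'|).$$

On the unit sphere of $M$, the duality mapping of $M$ is

$$J_M(x)=\frac{\nabla W(x)}{x\cdot\nabla W(x)},\tag{3.15}$$

and the denominator is at least $1/2$. So $J_M$ has modulus of continuity $O(\omega)$ on this sphere. By homogeneity and the concavity of $\omega$, the same is true on bounded sets.

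We can write $M(te_0+\xi)=m(t,|\xi|)$, where $m$ is a smooth and strictly convex norm on $\mathbb R^2$ that is even in each variable. The inverse $(g_1,g_2)$ of its duality mapping is continuous, and $g_2(\cdot,0)=0$. Since

$$J_M^{-1}(ae_0+p)=g_1(a,|p|)e_0+g_2(a,|p|)\,p/|p|\quad(p\perp e_0),$$

the mapping $J_M^{-1}$ is uniformly continuous on bounded sets.

Define $\|\cdot\|$ through its dual norm, $\|q\|_*^2=M_*(q)^2+\Lambda q\cdot q$, where $M_*$ is dual to $M$. The duality mapping of $E^*$ is $J_M^{-1}+\Lambda$, which is uniformly continuous on bounded sets. Hence $E$ is uniformly convex.

Let $x=w+\Lambda q$ and $x'=w'+\Lambda q'$ lie in the unit ball of $E$, where $q=J_M(w)$ and $q'=J_M(w')$. Then $q,q',w,w'$ lie in a fixed bounded set, and

$$(w-w')\cdot(q-q')\le(x-x')\cdot(q-q').$$

Lemma 3.2 and (2.3), applied to $M$, give a constant $K_1$ such that

$$|q-q'|\le\frac{K_1}t|x-x'|\,|q-q'|+K_1\omega(t)\quad(0<t\le1).$$

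Thus $|q-q'|\le2K_1\omega(t)$ whenever $t\in(0,1]$ and $t\ge2K_1|x-x'|$. It follows that $J$ is single-valued and $\omega_E\le K\omega$. In particular, $E$ is uniformly smooth.

Finally, write $J_M^{-1}(e_0+p)=L(te_0+\xi)$ with $L>0$ and $W(te_0+\xi)=1/2$, and put $s=|\xi|$. By (3.15), $0<t\le1$, the vector $\xi$ is a positive multiple of $p$, and

$$\omega(s)=t|p|,\qquad Lt=t^2+s\omega(s).$$

So $s\le\omega^{-1}(|p|)\le1$ and $L=t+s|p|\le2$. Since $t^2=1-2\Phi(s)$, we also have $|Lt-1|=|s\omega(s)-2\Phi(s)|\le s\omega(s)\le s$. This proves (3.14). $\square$

## 4. FINITE TERMINATION OF THE PROXIMAL POINT ALGORITHM

We begin with the main theorem.

**Theorem 4.1.** *Let $E$ be a smooth and strictly convex normed space of finite dimension $d$. Let $T$ be a maximal monotone operator with $S\ne\emptyset$ that satisfies (1.3), and let $x_1\in E$. There is $\tau<\infty$, independent of $\{r_n\}$, such that the sequence (1.2) satisfies*

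$$x_{N+1}\in S\quad\text{whenever}\quad r_1+\dots+r_N>\tau.\tag{4.1}$$

*Suppose in addition that $L\ge\alpha$ and that $\|x^*\|\le L$ whenever $x^*\in T(x)$ and $\|x\|\le R$. Then one can take*

$$\tau=4\sqrt d\;C\Big(d,\frac\alpha{2\sqrt d\,L}\Big)\,\frac R\alpha,\tag{4.2}$$

*which involves no modulus of the norm.*

*Proof.* Choose an inner product satisfying (2.6). Let $V$ be the linear span of $D(T)-D(T)$, where $D(T)$ is the domain of $T$. Define $\pi:E^*\to V$ by $v\cdot\pi(x^*)=\langle v,x^*\rangle$ for $v\in V$. Then $|\pi(x^*)|\le\sqrt d\,\|x^*\|$.

Suppose that $x_{N+1}\notin S$, and put $\Sigma=r_1+\dots+r_N$. We must bound $\Sigma$. By Proposition 2.1(i), none of the earlier iterates lies in $S$. Set

$$p_n=\pi(J(x_n)),\qquad\nu_n=\frac{x_{n+1}-P_S(x_{n+1})}{\|x_{n+1}-P_S(x_{n+1})\|}.$$

Then $\nu_n\in V$ and $|\nu_n|\le1$ for $n\le N$. By (3.3),

$$\nu_n\cdot(p_n-p_{n+1})=r_n\langle\nu_n,y_n\rangle\ge\alpha r_n.$$

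Proposition 2.1(iii), with $z=P_S(x_{n+1})$, gives $\nu_n\cdot(p_m-p_{n+1})\le0$ for $m>n$. Also $|p_n|\le\sqrt d\,R$. By Lemma 3.8(i), for every $\eta\in(0,1]$,

$$\alpha\Sigma\le\eta\ell+2\sqrt d\,R\,C(d,\eta),\qquad\text{where }\ell=\sum_{n=1}^Nr_n|\pi(y_n)|.\tag{4.3}$$

Under the additional assumption, $\ell\le\sqrt d\,L\Sigma$, and the choice $\eta=\alpha/(2\sqrt d\,L)$ gives (4.2).

In general we bound the vectors $\pi(y_n)$ on average. Choose $w_0,\dots,w_k\in D(T)$ forming an affine basis of the affine hull of $D(T)$. Let $w$ be their barycenter, and choose $w_i^*\in T(w_i)$. The convex hull of the vectors $w_i-w$ is a neighborhood of $0$ in $V$. Hence there is $c>0$ such that

$$c\,|\pi(x^*)|\le\max_i\langle w_i-w,x^*\rangle\quad(x^*\in E^*).$$

Put $B=\max_i(\|w_i\|+R)\|w_i^*\|$. Monotonicity gives $\langle w_i-x_{n+1},y_n\rangle\le\langle w_i-x_{n+1},w_i^*\rangle\le B$. Therefore

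$$c\,|\pi(y_n)|\le B+\langle x_{n+1}-w,y_n\rangle.$$

Multiply by $r_n$ and sum, using (2.5) with $z=w$. We get

$$c\,\ell\le B\Sigma+\tfrac12\phi(w,x_1).$$

Choose $\eta\in(0,1]$ with $\eta B/c\le\alpha/2$. Then (4.3) yields

$$\Sigma\le\frac1\alpha\Big(\frac{\eta\,\phi(w,x_1)}c+4\sqrt d\,R\,C(d,\eta)\Big).$$

The right side depends neither on $N$ nor on $\{r_n\}$. $\square$

*Remark 4.2.* By Lemma 3.1, Theorem 4.1 applies to every maximal monotone and paramonotone operator with $S\neq\emptyset$ that satisfies (3.1). For finite dimensional spaces it contains both [14, Theorem 4.3] and, with $N=1$, [14, Theorem 4.4].

In infinite dimensions, a quantitative smoothness assumption takes the place of Proposition 3.3.

**Theorem 4.3.** *Let $E$ be a smooth, strictly convex and reflexive Banach space whose duality mapping is Dini continuous. Let $T$ be a maximal monotone operator with $S\ne\emptyset$ that satisfies (1.3). Then (4.1) holds with*

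$$\tau=\frac{5R}\alpha\Big(1+3\sum_{k=0}^\infty\omega_E(2^{-k})\Big).$$

*Proof.* Suppose that $x_{N+1}\notin S$. Put $z_n=\Pi_S(x_n)$ and $D_n=\phi(z_n,x_n)$. By Proposition 2.1,

$$R^2\ge D_1\ge\dots\ge D_{N+1}>0,\qquad\|z_n\|\le\|x_n\|+\sqrt{D_n}\le2R.$$

For $k\ge0$, define

$$I_k=\{n\le N:4^{-k-1}R^2<D_n\le4^{-k}R^2\},\qquad s_k=R\big(2^{-k-1}+3\omega_E(2^{-k})\big).$$

The sets $I_k$ are intervals of integers, and they cover $\{1,\dots,N\}$.

Let $n\in I_k$. Since $\phi(z_n,x_{n+1})\le D_n$, Lemma 3.2 with $Q=R$ and $t=2^{-k}R$ shows that both $J(x_n)$ and $J(x_{n+1})$ lie within $s_k$ of $J(z_n)$. As $\|y_n\|\ge\alpha$, this gives

$$\alpha r_n\le2s_k.\tag{4.4}$$

The vector $z^*=J(x_n)-J(z_n)$ belongs to $N_S(z_n)$, and $0<\|z^*\|\le s_k$. By (2.3) and monotonicity,

$$\langle x_{n+1}-z_n,z^*\rangle=\langle x_{n+1}-z_n,J(x_{n+1})-J(z_n)\rangle+r_n\langle x_{n+1}-z_n,y_n\rangle\ge\tfrac12\phi(z_n,x_{n+1}).$$

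So (3.2) gives $\langle x_{n+1}-z_n,y_n\rangle\ge\alpha\,\phi(z_n,x_{n+1})/(2s_k)$. Substituting in (2.5), we obtain

$$D_n\ge\Big(1+\frac{\alpha r_n}{s_k}\Big)\phi(z_n,x_{n+1})\ge\Big(1+\frac{\alpha r_n}{s_k}\Big)D_{n+1}.$$

The product of these factors over all elements of $I_k$ except the last is less than $4$. The corresponding numbers $\alpha r_n$ therefore sum to at most $3s_k$. Adding (4.4) for the last element gives $\alpha\sum_{n\in I_k}r_n\le5s_k$. Summation over $k$ completes the proof. $\square$

The next theorem shows that the Dini condition cannot be weakened. It also shows that Theorem 4.1 fails in infinite dimensions.

**Theorem 4.4.** (i) *Let $r_n>0$ and $r_n\to0$. There are a uniformly convex and uniformly smooth renorming $E$ of $l^2$, a proper, lower semicontinuous and convex function $f$ on $E$, and points $u,x_1\in E$ such that $0\in\operatorname{int}\partial f(u)$ and the sequence (1.2) for $T=\partial f$ never reaches $S=\{u\}$.*

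(ii) *Let $\omega$ be a concave modulus with $\int_0^1\omega(t)t^{-1}dt=\infty$. Then there is a decreasing null sequence $\{r_n\}$ with $\sum r_n=\infty$ for which the example in (i) can be chosen with $f$ Lipschitz and $\omega_E\le K\omega$ for some constant $K$.*

*Proof.* Suppose first that $0<r_n\le1/2$ for all $n$. Put $r_0=r_1$ and $\lambda_1=1$, and define

$$b_n=\tfrac14\min\{r_{n-1},r_n\},\qquad\lambda_{n+1}=\frac{\lambda_nb_n}{8r_n(1+r_n/r_{n-1})}\quad(n\ge1).$$

Suppose also that we have a modulus $\omega$ as in Lemma 3.9 such that

$$\omega(\lambda_{n+1}r_n/2)\ge2r_n\quad(n\ge1).\tag{4.5}$$

Let $E$ be given by that lemma, with $\Lambda e_0=0$ and $\Lambda e_n=\lambda_ne_n$ for $n\ge1$. Set

$$u=e_0,\qquad p_n=b_ne_n+r_ne_{n+1},\qquad x_n=J^{-1}(e_0+p_n).$$

Since $r_n\le|p_n|\le2r_n$, formulas (3.14) and (4.5) give

$$x_n-u=\sigma_ne_0+A_ne_n+B_ne_{n+1},\qquad A_n=(\mu_n+\lambda_n)b_n,\quad B_n=(\mu_n+\lambda_{n+1})r_n,$$

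where $0\le\mu_n\le\lambda_{n+1}$ and $|\sigma_n|\le B_n$. By the definition of $\lambda_{n+1}$,

$$0<\Big(1+\frac{r_n}{r_{n-1}}\Big)B_n\le\frac{A_n}4,\qquad0<|x_n-u|\le2A_n.\tag{4.6}$$

The difference quotients are

$$y_n=\frac{p_n-p_{n+1}}{r_n}=\frac{b_n}{r_n}e_n+\Big(1-\frac{b_{n+1}}{r_n}\Big)e_{n+1}-\frac{r_{n+1}}{r_n}e_{n+2}.$$

For $n\ge2$, it follows from (4.6) that

$$\begin{aligned}
y_{n-1}\cdot(x_n-u)&\ge\tfrac34A_n-\frac{r_n}{r_{n-1}}B_n\ge\tfrac12A_n,\\
y_n\cdot(x_n-u)&\le\tfrac14A_n+B_n\le\tfrac12A_n,\\
y_{n+1}\cdot(x_n-u)&\le\tfrac14B_n\le\tfrac12A_n.
\end{aligned}$$

For all other $m$ we have $y_m\cdot(x_n-u)\le0$. Define

$$f(x)=\max\Big\{\tfrac14|x-u|,\ \sup_{m\ge1}y_m\cdot(x-u)\Big\}.$$

This function is lower semicontinuous and convex, with $f(u)=0$ and $0\in\operatorname{int}\partial f(u)$. The inequalities above show that $f(x_n)=y_{n-1}\cdot(x_n-u)$. Hence $y_{n-1}\in\partial f(x_n)$ for $n\ge2$. Thus $\{x_n\}$ is the sequence (1.2), and $x_n\ne u$ for every $n$. It remains to arrange (4.5).

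(i) Multiplying $\{r_n\}$ by a constant and dividing $f$ by the same constant does not change (1.2). So we may assume $r_n\le1/2$. The function

$$t\mapsto\sup\{2r_n:\lambda_{n+1}r_n/2\le t\}\quad(t>0)$$

is bounded and nondecreasing. It tends to $0$ as $t\to0$, because $r_n\to0$. Its least concave majorant plus $t$ is a modulus of the required kind, and it satisfies (4.5).

(ii) We may replace $\omega(t)$ by $\omega(t)+t$, since the two are comparable on $[0,2]$ and $\omega_E$ is constant on $[2,\infty)$. The divergence of the integral implies that $\omega(t)/t\to\infty$ as $t\to0$. For a sufficiently large $K_0\ge4$, there are therefore numbers $t_n\downarrow0$ with

$$\omega(t_n)=K_0\,64^nt_n\le1\quad(n\ge1).$$

Put $r_n=\omega(t_n)/2$. This sequence decreases to $0$. Hence $b_n=r_n/4$ and $\lambda_{n+1}\ge64^{-n}$. So $\lambda_{n+1}r_n/2\ge t_n$, which gives (4.5). Moreover, $|y_n|\le2$, so $f$ is Lipschitz. Finally,

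$$\int_{t_{n+1}}^{t_n}\frac{\omega(t)}t\,dt\le K_0\,64^{n+1}t_n=128\,r_n,$$

and therefore $\sum r_n=\infty$. $\square$

Theorem 4.4(ii) concerns the class of spaces with a given modulus. It does not assert that Dini continuity is necessary in an individual space.

Say that $\{r_n\}$ *forces termination in $E$* if (1.2) reaches $S$ for every $x_1\in E$ and every maximal monotone $T$ with $S\ne\emptyset$ and weakly sharp zeros.

**Corollary 4.5.** (i) *Let $E\ne\{0\}$ be smooth, strictly convex and reflexive. Suppose that $E$ is finite dimensional or that $J$ is Dini continuous. Then $\{r_n\}$ forces termination in $E$ if and only if $\sum r_n=\infty$.*

(ii) *A sequence $\{r_n\}$ forces termination in all uniformly convex and uniformly smooth Banach spaces if and only if $\limsup r_n>0$.*

*Proof.* (i) Sufficiency follows from Theorems 4.1 and 4.3. For necessity, take $T=\partial\|\cdot\|$. Then $\|J(x_n)-J(x_{n+1})\|\le r_n$, so the origin is never reached if $\|x_1\|>\sum r_n$.

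(ii) Necessity is Theorem 4.4(i). Sufficiency is the argument of [14], applied along a subsequence. By Proposition 2.1 and Lemma 3.2, $r_n\|y_n\|\to0$. Hence $\|y_n\|<\alpha$ for some $n$, and then $x_{n+1}\in S$ by Lemma 3.1. $\square$

## 5. APPLICATIONS IN OPTIMIZATION

In this section $f$ is a proper, lower semicontinuous and convex function whose set $S$ of minimizers is nonempty. We first specialize the termination theorems.

**Theorem 5.1.** *Let $E$ be smooth, strictly convex and reflexive. Suppose that $E$ is finite dimensional or that $J$ is Dini continuous. Suppose that $f(x)\ge\min f+\alpha\operatorname{dist}(x,S)$ for some $\alpha>0$ and all $x\in E$. Let $x_1\in E$ and*

$$x_{n+1}=\operatorname*{argmin}_{y\in E}\Big\{f(y)+\frac1{2r_n}\phi(y,x_n)\Big\}\quad(n=1,2,\dots).$$

*If $\sum r_n=\infty$, then $x_n\in S$ for all sufficiently large $n$.*

*Proof.* The iteration is (1.2) for the maximal monotone operator $\partial f$. Let $z\in S$ and $z^*\in B^*(0,\alpha)\cap N_S(z)$. For $x\in E$ and $w\in S$,

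$$\langle x-z,z^*\rangle\le\langle x-w,z^*\rangle\le\alpha\|x-w\|.$$

Hence $\langle x-z,z^*\rangle\le\alpha\operatorname{dist}(x,S)\le f(x)-f(z)$, which is (1.3). Now apply Corollary 4.5(i). $\square$

The other common proximal algorithm in normed spaces penalizes the norm of the step. For this algorithm Lemma 3.8 applies to the iterates themselves. No sharpness is needed, and the norms need not be smooth or strictly convex.

**Theorem 5.2.** *Let $f$ be defined on $\mathbb R^d$. Let $\kappa\ge1$, and let $\|\cdot\|_n$ be any norms with $|x|\le\|x\|_n\le\kappa|x|$. Let $x_1\in\mathbb R^d$, $r_n>0$ and*

$$x_{n+1}\in\operatorname*{argmin}_{y\in\mathbb R^d}\Big\{f(y)+\frac1{2r_n}\|y-x_n\|_n^2\Big\}\quad(n=1,2,\dots).$$

*Then*

$$\sum_{n=1}^\infty|x_{n+1}-x_n|\le\frac{\min_{z\in S}|x_1-z|}{\gamma(d,1/\kappa)}.\tag{5.1}$$

*If $\sum r_n=\infty$, then $\{x_n\}$ converges to a point of $S$.*

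*Proof.* By the optimality condition, there is $y_n\in\partial f(x_{n+1})$ such that

$$r_n\,y_n\cdot(x_n-x_{n+1})=\|x_n-x_{n+1}\|_n^2,\qquad r_n\|y_n\|_{n,*}=\|x_n-x_{n+1}\|_n.$$

Here $\|\cdot\|_{n,*}$ is the dual norm, and $|y_n|\le\kappa\|y_n\|_{n,*}$. Let $\nu_n=y_n/|y_n|$, with $\nu_n=0$ if $y_n=0$. Then

$$\nu_n\cdot(x_n-x_{n+1})\ge\kappa^{-1}|x_n-x_{n+1}|.\tag{5.2}$$

The subgradient inequality gives $\nu_n\cdot(z-x_{n+1})\le0$ whenever $f(z)\le f(x_{n+1})$. This applies to every later iterate and to every $z\in S$. So Lemma 3.8(ii) gives (5.1).

In particular, $\{x_n\}$ converges, and $\sum r_n|y_n|\le\kappa^2\sum|x_n-x_{n+1}|<\infty$. If $\sum r_n=\infty$, a subsequence of $\{y_n\}$ tends to $0$. Since the graph of $\partial f$ is closed, the limit of $\{x_n\}$ lies in $S$. $\square$

If the penalty is replaced by a constraint, the bound on length becomes a termination theorem. For the Euclidean norm, finite termination of this ball-proximal method is studied in [10].

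**Theorem 5.3.** *Let $f$ be defined on an arbitrary normed space of finite dimension $d\ge1$. Let $f(x_1)<\infty$, $r_n>0$ and*

$$x_{n+1}\in\operatorname*{argmin}\{f(y):\|y-x_n\|\le r_n\}\quad(n=1,2,\dots).$$

*Then $x_{N+1}\in S$ whenever*

$$r_1+\dots+r_N>\frac{\sqrt d}{\gamma(d,d^{-1/2})}\operatorname{dist}(x_1,S).$$

*Proof.* Use an inner product satisfying (2.6), and suppose that $x_{N+1}\notin S$. Since $f(x_n)$ is nonincreasing, no earlier iterate lies in $S$. The center of the $n$th ball lies in the domain of $f$. So for $n\le N$, the subdifferential sum rule gives $y_n\in\partial f(x_{n+1})$ such that $-y_n$ is normal to this ball at $x_{n+1}$. As $y_n\ne0$, we have

$$\|x_n-x_{n+1}\|=r_n,\qquad y_n\cdot(x_n-x_{n+1})=r_n\|y_n\|_*.$$

Thus $\nu_n=y_n/|y_n|$ satisfies (5.2) with $\kappa=\sqrt d$. Apply Lemma 3.8(ii) as in the previous proof, and use $r_n\le\sqrt d\,|x_n-x_{n+1}|$. $\square$

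*Remark 5.4.* Corollary 3.6 gives the same conclusion in continuous time. Let $f$ be convex and continuously differentiable on $\mathbb R^d$, and let $z\in S$. Let $p$ be a curve parametrized by arc length that avoids $S$ and satisfies $-p'\cdot\nabla f(p)\ge\eta|\nabla f(p)|$ almost everywhere. Taking $\nu=\nabla f(p)/|\nabla f(p)|$, we see that the length of $p$ is at most $|p(0)-z|/\gamma(d,\eta)$. By (2.6), this covers steepest descent with respect to any norm, with $\eta=d^{-1/2}$. The Euclidean case goes back to [13].
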